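\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newcommand{\geo}{\text{\rm geo}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\N}{\mathbb{N}_0}
\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}

\begin{document}
\title{On independence of time and cause\\ for random vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For two independent random vectors, call their coordinatewise minimum the time, and the record of which of them attains it in each coordinate the cause. We determine all pairs for which time and cause are independent. Apart from trivial and repeated coordinates, and up to a strictly increasing change of each coordinate, such a pair consists of independent blocks. Each block is a single exponential or geometric coordinate, or a Clayton model whose causes are drawn from a P\'olya urn. When no coordinate is trivial, it is enough that the time vector be independent of the causes two at a time, and we also determine the pairs for which it is independent of them one at a time. The geometric solutions of this last problem are governed by matroids. When one of the two success probabilities is below $1/2$, they reduce to waiting times in a shared pool of Bernoulli trials. In dimension three or more this threshold is sharp.
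\end{abstract}

\bigskip
\noindent {\bf AMS Subject Classification (MSC2020):} Primary 62E10; Secondary 60E05, 62H05, 05B35.

\section{Introduction}

Suppose that two risks act on $d$ units, such as the members of a family or the components of a machine. The first would strike unit $i$ at time $X_i$ and the second at time $Y_i$. The vectors $X$ and $Y$ are independent of one another, but the coordinates of each may be dependent in any way. One observes the {\em time} $Z$, where $Z_i=\min(X_i,Y_i)$, and the {\em cause} $C$, where $C_i$ tells whether $X_i<Y_i$, $X_i=Y_i$ or $X_i>Y_i$.

For $d=1$, Kella~\cite{k22} proved that, trivial cases aside, $Z$ and $C$ are independent exactly when a common strictly increasing change of scale makes $X,Y$ both exponential or both geometric. For $d\ge2$ this settles the marginal distributions. We ask which kinds of {\em dependence between the units} are compatible with independence of time and cause.

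Some examples are easy to find. One can take independent coordinates, or repeat a coordinate. One can also give each risk a gamma distributed rate which is shared by all the units. The time then depends on the sum of the two rates and the cause on their ratio, and these are independent when the scales agree~\cite{l55}. This is the model of Clayton~\cite{c78}, and it extends to a range of negative dependence. We show that every solution is assembled from these pieces and from trivial coordinates, namely those in which one of the risks is never strictly first (Proposition~\ref{prop:trivial} and Theorem~\ref{thm:main}). No assumption is made on the distributions. In particular, the Clayton model has no geometric counterpart.

The picture changes if the vector $Z$ is only required to be independent of each $C_i$ separately. Give three people independent infinite words of uniformly random letters, and for each of the three pairs record the first position at which their words differ. Let $X$ be the result for one alphabet, and $Y$ the result of an independent experiment with an alphabet of another size. Then $Z$ is independent of each $C_i$, but not of $C$. Assuming that no coordinate is trivial, we find all pairs with this weaker property (Theorem~\ref{thm:each}). A geometric solution is described by a family of matroids, and it exists exactly when their characteristic polynomials are nonnegative at two points determined by the success probabilities. This leads to two sharp thresholds (Theorem~\ref{thm:matroid}).

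The scalar problem for continuous distributions, where the answer is proportional hazards, goes back at least to \cite{a63,s65}. Dependent risks are treated in \cite{kp91}, and a criterion for other order statistics is given in \cite{va26}. In these papers the time is a real number. For vectors, the closest work we know is that of Clayton~\cite{c78} and Oakes~\cite{o89}. When $d=2$ and $X,Y$ have the same smooth survival function $S$, the odds of $C_1=C_2$ given $Z$ equal the cross-ratio $SS_{xy}/(S_xS_y)$, which is constant precisely in Clayton's model. That special case of Theorem~\ref{thm:main} is theirs, and their differential equation is one step in our proof. The multivariate Clayton family appears in \cite{cj81}, and its exact parameter range is given in \cite{mn09}.

The combinatorial objects we meet are also known. Rank functions like those of Definition~\ref{def:rank} describe arrangements of flags \cite{el00,ag24}. Reading a characteristic polynomial at a prime power as a probability goes back to \cite{cr70}, and related survival functions occur for valuations of Gaussian vectors over local fields \cite{em22}. We are not aware of an earlier connection between these objects and competing risks.

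The results are stated and proved in Section~\ref{setup}. Section~\ref{discussion} gives an example and a few consequences.

\section{Setup and main results}\label{setup}

Throughout, $X,Y$ are independent random vectors in $\mathbb{R}^d$, $x\wedge y=\min(x,y)$, $x_+=\max(x,0)$, and
\[
Z_i=X_i\wedge Y_i\,,\qquad C_i=\sgn(Y_i-X_i)\,.
\]
We write $p_i,q_i,r_i$ for the probabilities that $C_i$ equals $1,-1,0$, respectively. Inequalities between vectors are meant in every coordinate and $\bar F_X(t)=P(X>t)$, so that $\bar F_Z=\bar F_X\bar F_Y$. For a set $B$ of coordinates, $X_B$ is the corresponding subvector and $e_B=\sum_{i\in B}e_i$, where $e_i$ are the unit vectors. The distribution $\geo(\alpha)$ lives on $\{1,2,\ldots\}$ and has success probability $\alpha$, and $\N=\{0,1,\ldots\}$.

\begin{Definition}
Time and cause are independent if $Z$ is independent of $C$. Time is independent of each cause if, for every $i$, the vector $Z$ is independent of $C_i$. Coordinate $i$ is regular if $p_iq_i>0$, and trivial otherwise.
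\end{Definition}

Either property makes $Z_i$ independent of $C_i$. By \cite[Prop.~1, Thm.~1]{k22}, the latter happens exactly in the following three cases.
\begin{description}
\item{(K1)} $p_iq_i>0$, $r_i=0$, and $X_i,Y_i$ are distributed as $g_i(V),g_i(W)$, where $g_i$ is strictly increasing, $V\sim\exp(p_i)$ and $W\sim\exp(q_i)$.
\item{(K2)} $p_iq_ir_i>0$, and the same holds with $V\sim\geo(\alpha_i)$ and $W\sim\geo(\beta_i)$. Here $\alpha_i=r_i/(q_i+r_i)$ and $\beta_i=r_i/(p_i+r_i)$.
\item{(K3)} $C_i$ is a.s.\ constant, or for some $c$ one of $X_i,Y_i$ is a.s.\ equal to $c$ and the other is a.s.\ at least $c$.
\end{description}
Applying $g_i^{-1}$ to both $X_i$ and $Y_i$ changes neither $C$ nor the $\sigma$-field generated by $Z$. {\em From now on we therefore assume that every coordinate satisfies one of} (K1)--(K3) {\em and that each $g_i$ is the identity.} We call this the standard form.

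For an exponential coordinate put $T_i=[0,\infty)$ and $(a_i,b_i)=(p_i,q_i)$. For a geometric one put $T_i=\N$ and $(a_i,b_i)=(-\log(1-\alpha_i),-\log(1-\beta_i))$. When all coordinates are regular, let
\[
T=T_1\times\cdots\times T_d\,,\qquad \Omega=\{t\in T|\,\bar F_Z(t)>0\}\,.
\]
The survival functions on $T$ determine the distributions. They equal $1$ at the origin and are continuous in the exponential coordinates. Lowering a coordinate of a point of $\Omega$ keeps it in $\Omega$.

\begin{Lemma}\label{lem:line}
Assume that all coordinates are regular. Time is independent of each cause iff, for every $i$ and every $t\in\Omega$ with $t_i=0$, there is a function $N:T_i\to[0,\infty]$ such that
\begin{equation}\label{eq:line}
\bar F_X(t+se_i)=\bar F_X(t)e^{-a_iN(s)},\qquad \bar F_Y(t+se_i)=\bar F_Y(t)e^{-b_iN(s)},
\end{equation}
where, if $i$ is geometric, $N$ is finite and $N(s+1)-N(s)\in\{0,1\}$. In that case the following hold.
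\begin{description}
\item{(a)} $\bar F_X$ and $\bar F_Y$ both vanish on $T\setminus\Omega$.
\item{(b)} The law of $X$ is determined by the law of $Y$ and the numbers $p_i,q_i,r_i$.
\item{(c)} A nonincreasing function $K\ge0$ on $T$ which equals $\bar F_Z$ on $\Omega$ equals $\bar F_Z$ on all of $T$.
\end{description}
\end{Lemma}

\begin{proof}[\bf Proof:]
Let $P_t=P(\cdot|Z>t)$. Since $\{Z>t\}=\{X>t\}\cap\{Y>t\}$, the vectors $X,Y$ remain independent under $P_t$. Now $Z$ is independent of $C_i$ iff, for every $t\in\Omega$ with $t_i=0$, the variables $Z_i,C_i$ are independent under $P_t$ and $C_i$ has the same law as under $P$. By (K1) and (K2), applied under $P_t$, this is equivalent to \eqref{eq:line}. Here $N$ and the strictly increasing function $g$ of (K1) or (K2) are generalized inverses of each other. In the geometric case $g(1)<g(2)<\cdots$ are positive integers and $N(s)=\#\{k|\,g(k)\le s\}$.

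Every point of $T$ is reached from the origin by raising one coordinate at a time from zero. By \eqref{eq:line}, $\bar F_X$ and $\bar F_Y$ become zero at the same step, if at all, and until then each step of $\bar F_X$ is determined by that of $\bar F_Y$. This gives (a) and (b).

For (c) it is enough to show that $K(t)>0$ implies $t\in\Omega$. Let $t(u)$ be $t$ with its exponential coordinates multiplied by $u\in[0,1]$. Then $t(0)\in\Omega$, because $N$ is finite in the geometric directions. The function $u\mapsto\bar F_Z(t(u))$ is continuous with values in $\{0\}\cup[K(t),1]$, so it is positive at $u=1$ as well.
\end{proof}

We can now dispose of the trivial coordinates. In such a coordinate, by (K3), one of $Z_i,C_i$ is a.s.\ constant and the other is a.s.\ a function of $X_i$ alone or of $Y_i$ alone. Among the nonconstant $Z_i$ with $i$ trivial, let $Z^X$ collect those which are functions of $X$, and $Z^Y$ those which are functions of $Y$. Define $C^X,C^Y$ in the same way, and let $R$ be the set of regular coordinates.

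\begin{Proposition}\label{prop:trivial}
Time and cause are independent for $X,Y$ iff they are independent for $X_R,Y_R$, the vectors $X_R,Z^X,C^X$ are independent, and the vectors $Y_R,Z^Y,C^Y$ are independent.
\end{Proposition}

\begin{proof}[\bf Proof:]
The stated conditions make $Z_R,Z^X,Z^Y,C_R,C^X,C^Y$ independent, so they are sufficient. Conversely, let $Z$ be independent of $C$. Then $Z_R$ is independent of $C_R$, and $Z^X$ of $C^X$. Take events $A\in\sigma(Z^X)$ and $B\in\sigma(C^X)$ of positive probability and let $P'=P(\cdot|A\cap B)$. By symmetry, it remains to show that $X_R$ has the same law under $P'$ as under $P$.

Under $P'$ the vectors $X,Y$ are independent and the law of $Y$ is unchanged. Also $Z,C$ are independent, with laws $P(Z\in\cdot|A)$ and $P(C\in\cdot|B)$. Suppose first that $B$ is the sure event. Then the law of $C$ is unchanged. By (K1) and (K2), $X_R,Y_R$ are still in standard form, and by Lemma~\ref{lem:line}(b) the law of $X_R$ is unchanged. Thus conditioning on $A$ does not change the law of $Z_R$.

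It follows that, for general $B$ too, $Z_R$ has its original law under $P'$. That is,
\[
P'(X_R>t)\bar F_{Y_R}(t)=P(X_R>t)\bar F_{Y_R}(t)\,.
\]
Where $\bar F_{Y_R}(t)>0$ we cancel it. Elsewhere $P(X_R>t)=0$ by Lemma~\ref{lem:line}(a), and hence $P'(X_R>t)=0$.
\end{proof}

We treat the weaker of the two properties first, as the main result builds on it. For a function $\rho$ on $\N^d$, write $D_i\rho(m)=\rho(m+e_i)-\rho(m)$.

\begin{Definition}\label{def:rank}
A rank function is a map $\rho:\N^d\to\N$ such that, for all $k\in\N$, $m\in\N^d$ and all coordinates $i$ and $j\not=i$,
\[
\rho(ke_i)=k\,,\qquad D_i\rho(m)\in\{0,1\}\,,\qquad D_i\rho(m+e_j)\le D_i\rho(m)\,.
\]
\end{Definition}

Two regular coordinates are said to be of the same {\em type} if their causes have the same law. Within a type we drop the subscripts of $p,q,\alpha,\beta$.

\begin{Theorem}\label{thm:each}
Assume that all coordinates are regular, and partition them by type. Time is independent of each cause iff the pairs $(X_B,Y_B)$, where $B$ runs over the classes of this partition, are independent and
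\begin{description}
\item{(i)} for each exponential class, $\bar F_{X_B}=\bar F_{Z_B}^{\,p}$ and $\bar F_{Y_B}=\bar F_{Z_B}^{\,q}$;
\item{(ii)} for each geometric class there is a rank function $\rho$ on $\N^B$ such that
\begin{equation}\label{eq:rho}
\bar F_{X_B}(m)=(1-\alpha)^{\rho(m)},\qquad \bar F_{Y_B}(m)=(1-\beta)^{\rho(m)}.
\end{equation}
\end{description}
\end{Theorem}

\begin{proof}[\bf Proof:]
These conditions imply \eqref{eq:line}, with $N$ an increment of $-\log\bar F_{Z_B}$ or of $\rho$. For the converse, consider the function
\[
L=(-\log\bar F_X,-\log\bar F_Y):\Omega\to\mathbb{R}^2
\]
and put $v_i=(a_i,b_i)$. By Lemma~\ref{lem:line}, every increment of $L$ in direction $i$ is a multiple of $v_i$. If $i$ is geometric, then $D_iL\in\{0,v_i\}$.

Let $i,j$ be of different types. We claim that the mixed difference of $L$ vanishes over every rectangle in $\Omega$ with sides in directions $i$ and $j$. If both coordinates are exponential, this difference is a multiple of each of the linearly independent vectors $v_i,v_j$. If both are geometric, it suffices to consider unit squares, for which it belongs to $\{0,\pm v_i\}\cap\{0,\pm v_j\}=\{0\}$. If $i$ is geometric and $j$ is exponential, then $D_iL$ is continuous in $t_j$ and takes at most two values, so it does not depend on $t_j$. This proves the claim.

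Hence the increments of $L$ in direction $i$ do not depend on the coordinates of other types. On $\Omega$ we obtain $\bar F_X(t)=\prod_B\bar F_{X_B}(t_B)$, and likewise for $Y$ and $Z$. By Lemma~\ref{lem:line}(c) the factorization of $\bar F_Z$ holds on all of $T$, and then by Lemma~\ref{lem:line}(a) so do the other two. Thus the classes are independent.

We may now assume that there is only one class, with $v_i=v$ for all $i$. Since $L(0)=0$, we have $L=\rho v$ for a real function $\rho$ on $\Omega$. In the exponential case this, with Lemma~\ref{lem:line}(a), is (i). In the geometric case $\Omega=\N^d$ and we get \eqref{eq:rho}, with $D_i\rho\in\{0,1\}$. The marginal distributions give $\rho(ke_i)=k$. Finally, $D_i\rho(m)=0$ means that the event $\{X>m,\,X_i=m_i+1\}$ is null. This event shrinks when $m$ is replaced by $m+e_j$ with $j\not=i$, so $D_i\rho(m+e_j)=0$.
\end{proof}

We next ask which rank functions can occur. Call $\rho$ {\em $\alpha$-admissible} if $(1-\alpha)^\rho$ is the survival function, on $\N^d$, of a vector of positive integers. The geometric solutions of type $(\alpha,\beta)$ are in one to one correspondence with the rank functions that are both $\alpha$-admissible and $\beta$-admissible.

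We use only basic matroid terminology, for which see \cite{o11}. By Definition~\ref{def:rank}, for each $m$ the map $A\mapsto\rho(m+e_A)-\rho(m)$ is the rank of a matroid $M_m$ on $\{1,\ldots,d\}$. For a matroid $M$ on a set $E$ with rank $\rk$, the characteristic polynomial is
\[
\chi_M(\lambda)=\sum_{A\subset E}(-1)^{|A|}\lambda^{\rk E-\rk A}.
\]
Call $\rho$ a {\em coverage function} if there are sequences $\sigma_1,\ldots,\sigma_d$ in some countable set, each without repeated terms, such that
\[
\rho(m)=\#\{\sigma_i(k)|\,1\le i\le d,\ 1\le k\le m_i\}\,.
\]
Such a rank function is admissible for every $\alpha$. Indeed, attach independent Bernoulli$(\alpha)$ trials to the elements of the set, and let $X_i$ be the first $k$ for which trial $\sigma_i(k)$ is a success.

\begin{Theorem}\label{thm:matroid}
Let $\alpha\in(0,1)$.
\begin{description}
\item{(i)} A rank function is $\alpha$-admissible iff $\chi_{M_m}(1/(1-\alpha))\ge0$ for all $m$.
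\item{(ii)} If $\alpha<1/2$ or $d\le2$, the $\alpha$-admissible rank functions are exactly the coverage functions. If $\alpha\ge1/2$ and $d\ge3$, there are others.
\item{(iii)} For $d\ge2$, all rank functions are $\alpha$-admissible iff $\alpha\ge(d-2)/(d-1)$.
\end{description}
\end{Theorem}

\begin{proof}[\bf Proof:]
Put $x=1-\alpha$ and ${\bf 1}=(1,\ldots,1)$. By inclusion and exclusion, the mass at $m+{\bf 1}$ has to be
\[
\sum_A(-1)^{|A|}x^{\rho(m+e_A)}=x^{\rho(m+{\bf 1})}\chi_{M_m}(1/x)\,.
\]
Since $\rho(m)\ge\max_im_i$, the sum of these numbers over $m\ge m'$ telescopes to $x^{\rho(m')}$. Their nonnegativity is therefore also sufficient, and (i) follows.

Suppose that $\rho$ is $\alpha$-admissible and that some $M_m$ has a circuit $\{i,j,h\}$ of size three. Given $X>m$, the probability that $X_l=m_l+1$ for all $l\in\{i,j,h\}$ is $1-3x+2x^2=(1-x)(1-2x)$. This forces $\alpha\ge1/2$. For the first part of (ii) it is thus enough to prove that a rank function with no such circuits is a coverage function.

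For $i\not=j$ and $k,l\ge1$, write $(i,k)\approx(j,l)$ if $i$ and $j$ are parallel in $M_{(k-1)e_i+(l-1)e_j}$. This relation is symmetric. It holds iff $l$ is the smallest integer with $D_i\rho((k-1)e_i+le_j)=0$. In particular, given $i,k,j$, it holds for at most one $l$. We claim that
\begin{equation}\label{eq:loop}
D_i\rho(m)=0\quad\text{iff}\quad (i,m_i+1)\approx(j,l)\ \text{ for some }j\not=i,\ l\le m_j\,.
\end{equation}
The right side implies the left because $D_i\rho$ is nonincreasing in the other coordinates. Conversely, take a minimal $m'\le m$ with $m'_i=m_i$ and $D_i\rho(m')=0$. As $D_i\rho(m_ie_i)=1$, we have $m'_j>0$ for some $j\not=i$. Suppose that $m'_h>0$ for a third index $h$. Then, in $M_{m'-e_j-e_h}$, the element $i$ is in the closure of $\{j,h\}$ and, by minimality, of no proper subset of it. So $\{i,j,h\}$ is a circuit, which was excluded. Hence $m'=m_ie_i+m'_je_j$, and minimality gives $(i,m_i+1)\approx(j,m'_j)$.

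Now let $(i,k)\approx(j,l)\approx(h,s)$ with $i,j,h$ distinct, and put
\[
m=(k-1)e_i+(l-1)e_j+(s-1)e_h\,.
\]
By \eqref{eq:loop} and the uniqueness noted above, $D_j\rho(m)=1$, whereas $D_j\rho(m+e_i)=D_j\rho(m+e_h)=0$. So $j$ is parallel to both $i$ and $h$ in $M_m$, and hence $i$ is parallel to $h$. This means that $D_i\rho(m)=1$ and $D_i\rho(m+e_h)=0$, and \eqref{eq:loop} gives $(i,k)\approx(h,s)$.

Thus $\approx$, together with equality, is an equivalence relation, and no class contains two pairs with the same first entry. Let $\sigma_i(k)$ be the class of $(i,k)$. By \eqref{eq:loop}, $\rho$ has the same increments as the resulting coverage function, so the two are equal.

To construct other rank functions, take a matroid $M$ on $\{1,\ldots,d\}$ without loops and put
\begin{equation}\label{eq:rhoM}
\rho_M(m)=\rk\{i|\,m_i>0\}+\sum_i(m_i-1)_+\,.
\end{equation}
This is a rank function, and $\chi_{M_m}(\lambda)=(\lambda-1)^{|A|}\chi_{M/A}(\lambda)$, where $A=\{i|\,m_i>0\}$. For the uniform matroid of rank two, $\chi_M(\lambda)=(\lambda-1)(\lambda-d+1)$, and every proper contraction has characteristic polynomial $\lambda-1$, $1$ or $0$. So this $\rho_M$ is $\alpha$-admissible iff $\alpha\ge(d-2)/(d-1)$, which proves necessity in (iii). For $d=3$ it is admissible exactly when $\alpha\ge1/2$, and is therefore not a coverage function. Adding independent coordinates completes the proof of (ii).

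Sufficiency in (iii) follows from a known bound on the roots of $\chi_M$ (see \cite{o78}). We include the short argument. Let $(d-1)x\le1$ and $w(M)=\sum_A(-1)^{|A|}x^{\rk A}$. We show by induction on $k$ that $0\le w(M)\le1-x$ for every matroid with $k$ elements, $1\le k\le d$. If $M$ has a loop, then $w(M)=0$. Otherwise $w(M)=w(M\setminus e)-x\,w(M/e)$ for every element $e$. Deleting all elements but one in turn gives
\[
w(M)=1-x-x\sum_{j=1}^{k-1}w(M^{(j)})\,,
\]
where $M^{(j)}$ is a minor with $j$ elements. Hence $1-x\ge w(M)\ge(1-x)(1-(k-1)x)\ge0$. Now apply (i).
\end{proof}

We turn to the main result. For $\theta\not=0$ and $t\in[0,\infty)^k$, let
\begin{equation}\label{eq:K}
\psi(t)=1+\sum_{i=1}^k(e^{\theta t_i}-1)\,,\qquad K_\theta(t)=\psi(t)_+^{-1/\theta}\,.
\end{equation}
In the variables $u_i=e^{-pt_i}$, the function $K_\theta^p$ is $(\sum_iu_i^{-\eta}-k+1)_+^{-1/\eta}$ with $\eta=\theta/p$. For $k\ge2$ this is a copula, the Clayton copula, iff $\eta\ge-1/(k-1)$ \cite{mn09}. So $K_\theta^p$ and $K_\theta^q$ are both survival functions iff
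\begin{equation}\label{eq:range}
\theta\ge-\frac{p\wedge q}{k-1}\,.
\end{equation}

\begin{Definition}
A Clayton block is a set $B$ of $k\ge2$ exponential coordinates of one type such that $\bar F_{X_B}=K_\theta^p$ and $\bar F_{Y_B}=K_\theta^q$, for some $\theta\not=0$ satisfying \eqref{eq:range}. Coordinates $i,j$ are copies if $(X_i,Y_i)=(X_j,Y_j)$ a.s.
\end{Definition}

\begin{Theorem}\label{thm:main}
Assume that all coordinates are regular. The following are equivalent.
\begin{description}
\item{(i)} Time and cause are independent.
\item{(ii)} $Z$ is independent of $(C_i,C_j)$ for all $i,j$.
\item{(iii)} After keeping one coordinate from each set of copies, the coordinates can be partitioned into sets $B$ such that the pairs $(X_B,Y_B)$ are independent and each $B$ is a single coordinate or a Clayton block.
\end{description}
In a Clayton block of size $k$, each cause vector with $l$ entries $1$ and $k-l$ entries $-1$ has the P\'olya urn probability
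\begin{equation}\label{eq:polya}
\frac{[p]_l\,[q]_{k-l}}{[1]_k}\,,\qquad\text{where}\quad[c]_l=\prod_{s=0}^{l-1}(c+s\theta)\,.
\end{equation}
\end{Theorem}

\begin{proof}[\bf Proof:]
For a set $A$ of coordinates with complement $A'$, let $E_A$ be the event that $C_i=1$ on $A$ and $C_i=-1$ on $A'$. On this event $Z=(X_A,Y_{A'})$. Conditioning on $X_A$ and $Y_{A'}$ gives
\begin{equation}\label{eq:density}
P(Z\in dt,E_A)=P(X_A\in dt_A,X_{A'}>t_{A'})\,P(Y_{A'}\in dt_{A'},Y_A>t_A)\,.
\end{equation}

Assume (iii). To prove (i) it is enough to consider one Clayton block. Let $O=\{t>0|\,\psi(t)>0\}$. Then $Z\in O$ a.s. This is clear for $\theta>0$. For $\theta<0$, the vector with coordinates $1-e^{\theta Z_i}$ has survival function $(1-\sum_iu_i)_+^{1/|\theta|}$. Since $1/|\theta|>k-1$ by \eqref{eq:range}, it has a Dirichlet density on the open simplex. On $O$ the function $K_\theta$ is smooth, and for $c>0$
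\begin{equation}\label{eq:deriv}
\Big(\prod_{i\in A}(-\partial_i)\Big)K_\theta^c(t)=[c]_{|A|}\,\psi(t)^{-c/\theta-|A|}\prod_{i\in A}e^{\theta t_i}\,.
\end{equation}
Put $f(t)=\psi(t)^{-1/\theta-k}\prod_ie^{\theta t_i}$. Then $Z$ has density $[1]_kf$ on $O$, and \eqref{eq:density} has density $[p]_{|A|}[q]_{k-|A|}f$. This proves (i) and \eqref{eq:polya}.

Clearly (i) implies (ii). Assume (ii) and keep one coordinate from each set of copies. By Theorem~\ref{thm:each} we may assume that all coordinates are of one type. We first observe that
\begin{equation}\label{eq:differ}
P(C_i\not=C_j)>0\qquad\text{for }i\not=j\,.
\end{equation}
Indeed, if $C_i=C_j$ a.s., then conditioning on $X$ gives $\bar F_{Y_i}(X_i)=\bar F_{Y_j}(X_j)$ a.s. These two survival functions coincide and are strictly decreasing on $T_i$, so $X_i=X_j$ a.s. In the same way $Y_i=Y_j$ a.s., so that $i,j$ would be copies.

\medskip
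{\em The geometric case.} Let $\rho$ be as in \eqref{eq:rho}, and suppose that $i,j$ are parallel in some $M_m$. Given $X>m$, the events $\{X_i=m_i+1\}$ and $\{X_j=m_j+1\}$ then coincide a.s., and the same is true for $Y$. Hence $C_i=C_j$ a.s.\ on the event $\{Z>m,\,Z_i=m_i+1\}$. This event has positive probability and is independent of $(C_i,C_j)$, which contradicts \eqref{eq:differ}. So there are no parallel pairs, and $D_i\rho$ never drops from $1$ to $0$ when another coordinate is raised. Thus $\rho(m)=\sum_im_i$ and the coordinates are independent.

\medskip
{\em The exponential case.} Fix $i\not=j$. As $C_i,C_j$ have the same law, \eqref{eq:differ} gives
\[
\pi=P(C_i=1,C_j=-1)=P(C_i=-1,C_j=1)>0\,.
\]
Put $\theta=\theta_{ij}=pq/\pi-1$. Take $t\in\Omega$ with $t_i=t_j=0$ and condition on $Z>t$. Then $X,Y$ remain independent, $(Z_i,Z_j)$ remains independent of $(C_i,C_j)$, and $\pi$ is unchanged. With
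\[
S(x,y)=\bar F_Z(t+xe_i+ye_j)/\bar F_Z(t)\,,
\]
the conditional survival functions of $(Z_i,Z_j)$, $(X_i,X_j)$ and $(Y_i,Y_j)$ are $S$, $S^p$ and $S^q$, by Theorem~\ref{thm:each}. All three are Lipschitz, since their marginal distributions have bounded densities.

By \eqref{eq:density} for these two coordinates, $\pi$ times the conditional law of $(Z_i,Z_j)$ has the density $\partial_x(S^p)\,\partial_y(S^q)$. This law is also the distributional derivative $S_{xy}$. Therefore, on the open set $G=\{x,y>0|\,S(x,y)>0\}$, $S_{xy}$ is a locally bounded function and
\begin{equation}\label{eq:pde}
S_{xy}=(1+\theta)S_xS_y/S\qquad\text{a.e.}
\end{equation}
Let $\varphi_\theta(u)=(u^{-\theta}-1)/\theta$, with $\varphi_0(u)=-\log u$. When $S$ is mollified, $S$ and its derivatives $S_x,S_y,S_{xy}$ converge a.e.\ and locally boundedly on $G$. The chain rule thus holds in the sense of distributions, and
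\[
\partial_x\partial_y\varphi_\theta(S)=(1+\theta)S^{-\theta-2}S_xS_y-S^{-\theta-1}S_{xy}=0\,.
\]
So $\varphi_\theta(S)$ has vanishing mixed differences over rectangles in $G$. By continuity this includes rectangles which touch the axes and on which $S>0$. For fixed $c>0$, $\varphi_\theta(cu)$ is an affine function of $\varphi_\theta(u)$. Hence $\Phi=\varphi_{\theta_{ij}}(\bar F_Z)$ satisfies
\begin{equation}\label{eq:add}
\Phi(t+xe_i+ye_j)=\Phi(t+xe_i)+\Phi(t+ye_j)-\Phi(t)
\end{equation}
whenever $t_i=t_j=0$ and $t+xe_i+ye_j\in\Omega$.

It remains to compare the numbers $\theta_{ij}$. Choose a cube $[0,\epsilon]^d\subset\Omega$. On the $i$th axis $\bar F_Z=e^{-t_i}$, and \eqref{eq:add} expresses $\bar F_Z$ on each higher dimensional face through the origin as a smooth function of its values on smaller faces. By induction, $H=-\log\bar F_Z$ is smooth on the cube. There \eqref{eq:pde} reads
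\[
\partial_i\partial_jH=-\theta_{ij}\,\partial_iH\,\partial_jH\,.
\]
Differentiating in a third direction $h$, and using $\partial_lH(0)=1$ for all $l$, we get
\[
\partial_i\partial_j\partial_hH(0)=\theta_{ij}(\theta_{ih}+\theta_{jh})\,.
\]
The left side is symmetric in $i,j,h$, so $\theta_{ij}\theta_{ih}=\theta_{ij}\theta_{jh}=\theta_{ih}\theta_{jh}$. If two of the three numbers are nonzero, it follows that all three are equal. Thus the coordinates split into sets $B$ such that $\theta_{ij}$ is a nonzero constant within each set and is zero between different sets.

For $i,j$ in different sets, \eqref{eq:add} holds with $\Phi=H$. Hence $\bar F_Z=\prod_B\bar F_{Z_B}$ on $\Omega$. Within a set $B$ of at least two coordinates, with constant $\theta$, repeated use of \eqref{eq:add} gives
\[
\varphi_\theta(\bar F_{Z_B}(t_B))=\sum_{i\in B}\varphi_\theta(e^{-t_i})
\]
wherever $\bar F_{Z_B}>0$. This says that $\bar F_{Z_B}=K_\theta$ there. By Lemma~\ref{lem:line}(c), both the factorization and the identity $\bar F_{Z_B}=K_\theta$ hold everywhere. Finally, $\bar F_X=\bar F_Z^{\,p}$ and $\bar F_Y=\bar F_Z^{\,q}$, and \eqref{eq:range} holds because these are survival functions. This proves (iii).
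\end{proof}

Proposition~\ref{prop:trivial} and Theorem~\ref{thm:main} together cover every pair of independent random vectors. Table~1 compares the two properties for $d\ge3$ regular coordinates of one type, with $\gamma=\alpha\wedge\beta$. Copies are allowed throughout.

\begin{center}
\small
\begin{tabular}{l|l|l}
Type & $Z$ independent of each $C_i$ & $Z$ independent of $C$\\
\hline
exponential & $\bar F_X^{\,q}=\bar F_Y^{\,p}$ & independent Clayton blocks\\
 & & and single coordinates\\[2pt]
geometric, $\gamma<\frac12$ & $\rho$ a coverage function & independent coordinates\\[2pt]
geometric, $\frac12\le\gamma<\frac{d-2}{d-1}$ & $\rho$ admissible for $\alpha$ and $\beta$ & independent coordinates\\[2pt]
geometric, $\gamma\ge\frac{d-2}{d-1}$ & $\rho$ any rank function & independent coordinates
\end{tabular}
\vskip .3cm
Table 1
\end{center}

The main result carries over to more than two risks.

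\begin{Corollary}\label{cor:many}
Let $X^1,\ldots,X^n$, $n\ge2$, be independent random vectors in $\mathbb{R}^d$. Put $Z_i=\min_lX^l_i$ and $J_i=\{l|\,X_i^l=Z_i\}$, and assume that $P(J_i=\{l\})>0$ for all $i,l$. Then $Z$ is independent of $(J_1,\ldots,J_d)$ iff, after a strictly increasing change of each coordinate common to the $n$ vectors, and after removal of copies, the coordinates split into independent blocks of two kinds:
\begin{description}
\item{(i)} a single coordinate in which the $n$ variables are all exponential or all geometric;
\item{(ii)} a set $B$ of $k\ge2$ coordinates with $\bar F_{X^l_B}=K_\theta^{c_l}$ for all $l$, where $c_l>0$, $\sum_lc_l=1$, $\theta\not=0$ and $\theta\ge-\min_lc_l/(k-1)$.
\end{description}
\end{Corollary}

\begin{proof}[\bf Proof:]
For sufficiency in (ii), the analogue of \eqref{eq:density} has one factor for each vector. If $X^l$ is the cause on the set $A_l$, then by \eqref{eq:deriv} the product is $f\prod_l[c_l]_{|A_l|}$, a constant multiple of the density of $Z$.

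By \cite[Cor.~1]{k22}, blocks of kind (i) are exactly the solutions for $d=1$. For necessity we may therefore assume that each coordinate is of this kind, with exponential rates summing to one. Apply Theorem~\ref{thm:main} to $X^l$ and the coordinatewise minimum of the other vectors. This pair is in standard form and has regular coordinates. Its time is $Z$ and its cause is a function of $(J_1,\ldots,J_d)$. The resulting structure can be read from the law of $Z$. Two coordinates are copies iff $Z_i=Z_j$ a.s. Otherwise they share a block iff $Z_i,Z_j$ are dependent, and then the law of $(Z_i,Z_j)$ determines $\theta$. So the structure is the same for every $l$.
\end{proof}

\section{Some discussion}\label{discussion}

\begin{Example}\rm
Take a simple graph with $d$ edges. Give its vertices independent infinite words, with independent letters uniform on an alphabet of size $a\ge2$. Let $X_i$ be the first position at which the words at the two ends of edge $i$ differ. The letters in a given position agree along all the edges of a set $A$ with probability $a^{-\rk A}$, where $\rk$ is the rank in the cycle matroid. Hence
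\[
\bar F_X(m)=a^{-\rho(m)},\qquad \rho(m)=\sum_{k\ge1}\rk\{i|\,m_i\ge k\}\,,
\]
and $\rho$ is a rank function. Construct $Y$ independently from an alphabet of size $b\ge2$. By Theorem~\ref{thm:each}, time is independent of each cause for every graph. By Theorem~\ref{thm:main}, time and cause are independent iff the graph is a forest. The triangle is the example of the introduction.
\end{Example}

\begin{Remark}\rm
Between the two thresholds of Theorem~\ref{thm:matroid}, admissibility need not be monotone in $\alpha$. The Fano matroid has characteristic polynomial $(\lambda-1)(\lambda-2)(\lambda-4)$. For its proper contractions the polynomial is $(\lambda-1)(\lambda-2)$, $\lambda-1$, $1$ or $0$. The corresponding rank function \eqref{eq:rhoM} is therefore $\alpha$-admissible iff $\alpha=1/2$ or $\alpha\ge3/4$.
\end{Remark}

\begin{Remark}\rm
A Clayton block with $\theta>0$ is the shared rate model of the introduction. Let $\Gamma,\Gamma'$ be independent gamma variables with unit scale and shapes $p/\theta$ and $q/\theta$. Given these, let the variables $e^{\theta X_i}-1$ and $e^{\theta Y_i}-1$ be independent and exponential with rates $\Gamma$ and $\Gamma'$, respectively. For $\theta<0$ the urn in \eqref{eq:polya} loses mass at each draw, and by \eqref{eq:range} the size of the block is at most $1+(p\wedge q)/|\theta|$.
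\end{Remark}

\begin{Remark}\rm
Let $X,Y$ be identically distributed with continuous marginals. Interchanging them preserves $Z$ and changes the sign of $C$. So $Z$ is independent of $(C_i,C_j)$ iff it is independent of the concordance sign $C_iC_j$. By Theorem~\ref{thm:main}, this holds for all $i,j$ iff the survival copula of $X$ is, apart from comonotone copies, a product of Clayton copulas and single coordinates. The characterization in \cite{c78,o89} thus extends to every dimension and needs no density. For instance, it includes the countermonotone pair, for which $k=2$ and $\theta=-1/2$.
\end{Remark}

\begin{Remark}\rm
Suppose that all coordinates are regular and that time and cause are independent. By \eqref{eq:polya}, the correlation of $C_i$ and $C_j$ within a Clayton block is $\theta/(1+\theta)$. It is $1$ for copies and $0$ for coordinates of different blocks. Hence the marginal laws of the causes, together with their correlation matrix, determine the laws of $X$ and $Y$ up to the functions $g_i$. In particular, if the causes are uncorrelated, then the $2d$ variables $X_1,\ldots,X_d,Y_1,\ldots,Y_d$ are independent.
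\end{Remark}

\end{document}
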